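# The worst-case complexity of the improved deep cut ellipsoid method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the deep cut ellipsoid method of Beck and Sabach for minimizing a convex function with an $L$-Lipschitz gradient on $\mathbb R^n$, $n\ge2$, over a closed convex set. We show that the unmodified method has a dimension-free rate. If it is given $L$ and the optimal set lies within distance $R/2$ of the origin, then its best error after $m$ iterations is at most $8LR^2/m$. More precisely, the worst-case number of iterations needed for accuracy $\varepsilon\le LR^2$ is of order $n^2\ln(1+LR^2/(n^2\varepsilon))$, with absolute constants in both the upper and the lower bound. For each fixed $n$ we also find the exact leading constant as $\varepsilon\to0$.

*Keywords:* Ellipsoid method; Deep cuts; Gradient mapping; Worst-case complexity

## 1. Introduction

### 1.1. Short review of the IDCE method

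We are interested in the problem
$$(\mathrm P):\qquad \min\{f(x):x\in X\},$$
where $X\subseteq\mathbb R^n$ is closed and convex, $n\ge2$, and $f:\mathbb R^n\to\mathbb R$ is convex with an $L(f)$-Lipschitz gradient. The optimal value is $f^*$. The optimal set is assumed to be nonempty and contained in the ball $\|x\|\le R/2$.

The ellipsoid method maintains the sets $E_k=\{x:(x-c_k)^TP_k^{-1}(x-c_k)\le1\}$, starting from $c_0=0$ and $P_0=R^2I$. Given a cut $\langle g_k,x-c_k\rangle+h_k\le0$, put
$$\tilde g_k=\frac{g_k}{\sqrt{g_k^TP_kg_k}},\qquad \alpha_k=\frac{h_k}{\sqrt{g_k^TP_kg_k}},\qquad \kappa=\frac{n^2}{n^2-1}.$$
For $0\le\alpha_k<1$, the smallest ellipsoid containing the retained part of $E_k$ is given by [3]
$$c_{k+1}=c_k-\tau_kP_k\tilde g_k,\qquad P_{k+1}=\delta_k\left(P_k-\sigma_kP_k\tilde g_k\tilde g_k^TP_k\right),\tag{1.1}$$
where
$$\tau_k=\frac{1+n\alpha_k}{n+1},\qquad \sigma_k=\frac{2\tau_k}{1+\alpha_k},\qquad\delta_k=\kappa(1-\alpha_k^2).$$
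A neutral cut ($h_k=0$) multiplies the volume by $e^{-n\theta/2}$, where
$$\theta=\theta_n=\frac1n\ln\frac{n+1}{n-1}-\ln\kappa=\sum_{j\ge1}\frac{n^{-2j}}{j(2j-1)}\in\left[\frac1{n^2},\frac1{n^2-1}\right].$$

Let $T_M(x)$ be the orthogonal projection of $x-\nabla f(x)/M$ onto $X$, and let $G_M(x)=M(x-T_M(x))$ be the gradient mapping. The improved deep cut ellipsoid (IDCE) method of Beck and Sabach [2] is the recursion (1.1) with
$$g_k=G_{L_k}(c_k),\qquad h_k=\frac{\|g_k\|^2}{2L_k}+f(T_{L_k}(c_k))-\ell_k,\qquad \ell_k=\min_{j\le k}f(T_{L_j}(c_j)).\tag{1.2}$$
Here $L_k$ is the first number $M$ among $L_{k-1},\eta L_{k-1},\eta^2L_{k-1},\dots$ for which $T=T_M(c_k)$ satisfies
$$f(T)\le f(c_k)+\langle\nabla f(c_k),T-c_k\rangle+\tfrac M2\|T-c_k\|^2,$$
and $L_{-1}>0$, $\eta>1$ are inputs. Thus $L_k\le\max\{L_{-1},\eta L(f)\}$, and $L_k\equiv L_{-1}$ if $L_{-1}\ge L(f)$. If $g_k=0$, then $c_k$ is optimal and the method stops with zero error.

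### 1.2. The question and earlier work

The complexity estimate in [2] is $n(n+1)\ln(2L(f)R^2/\varepsilon)$ iterations. Its derivation discards the depths $\alpha_k$, and it says nothing about the first $n^2$ iterations. In the experiments of [2], the projected gradient method overtakes the IDCE method as $n$ grows. This leads to the following question.

**Main question:** does the worst-case behavior of the IDCE method really deteriorate as the dimension grows, and what is its true complexity as a function of both $n$ and $\varepsilon$?

Deep cuts are classical [3,5], and so is the view of the ellipsoid method as a variable metric relaxation method [6]. With neutral cuts the deterioration is real, since the steps in (1.1) vanish as $n\to\infty$. For this reason Rodomanov and Nesterov [10] designed a different update for nonsmooth problems, which attains the better of the subgradient and ellipsoid rates up to logarithmic factors.

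Recently, Obozov and Gasnikov [9] showed that the oracle complexity of unconstrained smooth convex minimization is of order $n\ln(1+\sqrt{LR^2/\varepsilon}/n)$. They attain it with a barrier-based cutting plane method whose absolute constants are very large. Neither work determines the complexity of (1.1) with deep cuts. We determine it for the cuts (1.2); in particular, the IDCE method turns out to be dimension-free but not oracle-optimal.

### 1.3. The main result

Let $W_n(m)$ be the supremum of $(\ell_{m-1}-f^*)/(LR^2)$ over all problems (P) in $\mathbb R^n$ with $L(f)\le L$, when the method is run with $L_{-1}=L$. This worst-case error is nonincreasing in $m$.

**Theorem 1.1.** *There are absolute constants $c,C>0$ such that for all $n\ge2$ and $m\ge1$,*
$$\frac{c}{n^2(e^{Cm/n^2}-1)}\le W_n(m)\le\frac{2+8m/n^2}{n^2(e^{\theta_nm}-1)}\le\frac8m,\tag{1.3}$$
*and*
$$W_n(m)\ge c\,n^{-7}e^{-\theta_nm}.\tag{1.4}$$
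*The lower bounds hold already for $X=\mathbb R^n$. Consequently, the least number $N$ of iterations that guarantees an error of at most $\varepsilon\le LR^2$ satisfies*
$$N=\Theta\left(n^2\ln\left(1+\frac{LR^2}{n^2\varepsilon}\right)\right)$$
*uniformly in all parameters. For fixed $n$, we have $N\sim\theta_n^{-1}\ln(LR^2/\varepsilon)$ as $\varepsilon\to0$.*

Thus for $n^2$ iterations the method has the worst-case rate of the projected gradient method. Its linear phase then starts from the error level $LR^2/n^2$, rather than $LR^2$. The upper bound also holds with backtracking (Theorem 3.2).

## 2. Two properties of the ellipsoid update

In this section the cuts are arbitrary. Fix a point $x^*$ with $\|x^*\|\le R/2$, and call a cut *valid* if
$$g_k\ne0\quad\text{and}\quad0\le h_k\le\langle g_k,c_k-x^*\rangle.$$
By the Sherman–Morrison formula,
$$P_{k+1}^{-1}=\delta_k^{-1}\left(P_k^{-1}+\beta_k\tilde g_k\tilde g_k^T\right),\qquad\beta_k=\frac{\sigma_k}{1-\sigma_k}=\frac{2(1+n\alpha_k)}{(n-1)(1-\alpha_k)}.\tag{2.1}$$

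### 2.1. The position of the solution

Let $p_k(x)=1-(x-c_k)^TP_k^{-1}(x-c_k)$. The new ellipsoid is obtained by adding a product of two linear inequalities to the old one, a fact used in [4,10]. We need it in the following form.

**Lemma 2.1.** *For $x\in\mathbb R^n$ and $u=\langle\tilde g_k,c_k-x\rangle$,*
$$\delta_kp_{k+1}(x)=p_k(x)+\beta_k(u-\alpha_k)(1-u).$$

**Proof.** After an affine change of variables, $P_k=I$ and $\tilde g_k$ is a coordinate vector. By (2.1),
$$\delta_kp_{k+1}(x)-p_k(x)=\delta_k-1+u^2-(1+\beta_k)(u-\tau_k)^2.$$
This quadratic has leading coefficient $-\beta_k$. It vanishes at $u=1$ and at $u=\alpha_k$, because $(1+\beta_k)(1-\tau_k)^2=\delta_k$ and $(1+\beta_k)(\tau_k-\alpha_k)^2=(1-\alpha_k^2)/(n^2-1)$. □

**Lemma 2.2.** *Suppose that the first $m$ cuts are valid, and let $u_k=\langle\tilde g_k,c_k-x^*\rangle$. Then $\alpha_k<1$ for $k<m$, and*
$$\sum_{k<m}\alpha_ku_k\le\ln\frac43+\frac m{n^2-1}.$$

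**Proof.** Write $p_k=p_k(x^*)$, so that $p_0\ge3/4$. Suppose that $p_k>0$. The Cauchy–Schwarz inequality gives $p_k\le1-u_k^2$. Hence $0\le\alpha_k\le u_k<1$ and $1-u_k\ge p_k/2$.

Let $t=\alpha_k(u_k-\alpha_k)\in[0,\alpha_k]$. Since $\beta_k\ge2\alpha_k/(1-\alpha_k)$, Lemma 2.1 yields
$$\delta_kp_{k+1}\ge p_k\left(1+\frac t{1-\alpha_k}\right)\ge\frac{p_k}{1-t}\ge p_ke^t.$$
As $\delta_k\le\kappa e^{-\alpha_k^2}$, we get $\kappa p_{k+1}\ge p_ke^{\alpha_ku_k}>0$. Multiply these inequalities, and use $p_m\le1$ and $\ln\kappa\le1/(n^2-1)$. □

### 2.2. The widths along the cuts

The number $1/\|\tilde g_k\|$ is the half-width of $E_k$ in the direction $g_k$. We estimate these widths by comparing a trace with a determinant, as in [10, Lemma 3.6]. An auxiliary matrix makes the estimate independent of the depths.

**Lemma 2.3.** *If $0\le\alpha_k<1$ for $k<m$, then*
$$\sum_{k<m}\|\tilde g_k\|^2\ge\frac{n^3(e^{\theta m}-1)}{2(n+1)R^2}.$$

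**Proof.** Let $B_0=R^{-2}I$ and $B_{k+1}=B_k+\frac{2\kappa^k}{n-1}\tilde g_k\tilde g_k^T$. Since $\delta_k\le\kappa$ and $\beta_k\ge2/(n-1)$, induction and (2.1) give $B_k\preceq\kappa^kP_k^{-1}$. Therefore
$$\frac{\det B_{k+1}}{\det B_k}=1+\frac{2\kappa^k}{n-1}\tilde g_k^TB_k^{-1}\tilde g_k\ge\frac{n+1}{n-1}=(\kappa e^\theta)^n.$$
The inequality $\operatorname{tr}B_m\ge n(\det B_m)^{1/n}$ now implies
$$\frac{2\kappa^{m-1}}{n-1}\sum_{k<m}\|\tilde g_k\|^2\ge\frac n{R^2}\left(\kappa^me^{\theta m}-1\right)\ge\frac{n\kappa^m}{R^2}\left(e^{\theta m}-1\right).$$
The result follows from $\kappa n(n-1)=n^3/(n+1)$. □

## 3. Complexity analysis of the IDCE method

### 3.1. A bound for arbitrary valid cuts

Define
$$\Gamma_n(m)=\frac{1+4m/n^2}{n^2(e^{\theta m}-1)}.$$
For $t\ge0$ we have $t(1+4t)\le4(e^t-1)$ and $1+4t\le4(e^{t/2}+1)$. Taking $t=m/n^2\le\theta m$ gives
$$\Gamma_n(m)\le\frac4m\qquad\text{and}\qquad\Gamma_n(m)\le\frac4{n^2(e^{m/(2n^2)}-1)}.\tag{3.1}$$

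**Theorem 3.1.** *If the first $m$ cuts in (1.1) are valid, then*
$$\min_{k<m}\frac{h_k\langle g_k,c_k-x^*\rangle}{\|g_k\|^2}\le R^2\Gamma_n(m).$$

**Proof.** The $k$th ratio equals $\alpha_ku_k/\|\tilde g_k\|^2$. By Lemmas 2.2 and 2.3, the smallest ratio is at most
$$\frac{2(n+1)}n\left(\ln\frac43+\frac m{n^2-1}\right)\frac{R^2}{n^2(e^{\theta m}-1)}.$$
It remains to note that $3\ln(4/3)<1$ and $2/(n(n-1))\le4/n^2$. □

### 3.2. Complexity bounds

**Theorem 3.2.** *For any $L_{-1}>0$ and $m\ge1$, the IDCE method satisfies*
$$\ell_{m-1}-f^*\le2L_{m-1}R^2\Gamma_n(m)\le\frac{8L_{m-1}R^2}m.$$

**Proof.** We may assume that $g_k\neq0$ for $k<m$. Let $x^*$ be optimal. The basic inequality for the gradient mapping [2, Lemma 2.1] states that, for $L_k$ satisfying the backtracking condition,
$$\langle g_k,c_k-x^*\rangle\ge f(T_{L_k}(c_k))-f^*+\frac{\|g_k\|^2}{2L_k}.$$
The right-hand side is at least $h_k$, so the cuts are valid. It is also at least $\ell_{m-1}-f^*$. Since $h_k/\|g_k\|^2\ge1/(2L_{m-1})$, Theorem 3.1 and (3.1) give the result. □

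**Remark 3.1.** This proof does not use the inclusion (3.6) of [2], according to which $E_m$ retains every $x\in E_0$ whose image $T_{L(f)}(x)$ is sufficiently good. That inclusion can fail. Take $X=\mathbb R^2$, $L=R=1$ and $f(x)=\frac12(x_1-\frac14)^2+\frac14(x_2-\frac14)^2$. The point $x=(-\sqrt{15}/4,1/4)\in E_0$ has $T_1(x)=x^*$. Lemma 2.1 gives $p_1(x)<0$, although $\ell_1>f^*$.

Theorem 3.1 also applies to nonsmooth minimization. When the accuracy is fixed in advance, the classical update combines the subgradient and ellipsoid rates, without the logarithmic losses in [10].

**Corollary 3.1.** *Let $F:\mathbb R^n\to\mathbb R$ be convex and $M$-Lipschitz, with a minimizer of norm at most $R/2$. Run (1.1) with $g_k\in\partial F(c_k)$ and $h_k=\varepsilon>0$. Then one of the first*
$$m=\left\lceil2n^2\ln\left(1+\frac{4M^2R^2}{n^2\varepsilon^2}\right)\right\rceil$$
*centers is $\varepsilon$-optimal.*

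**Proof.** Otherwise $\langle g_k,c_k-x^*\rangle>\varepsilon$ for all $k<m$, where $x^*$ is the minimizer. The cuts are then valid, and Theorem 3.1 gives $\varepsilon^2/M^2<R^2\Gamma_n(m)$. This contradicts (3.1). □

## 4. Worst-case examples

From now on $L=R=1$ and $X=\mathbb R^n$, so that $g_k=\nabla f(c_k)$ and $T_1(c_k)=c_k-g_k$. The constants hidden in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

### 4.1. From a trajectory to a function

We first choose the cuts and then find a function that produces them. Smoothed maxima of affine functions are a standard tool for such constructions [7,8].

**Lemma 4.1.** *Let $c_k,P_k$ be generated by (1.1) from nonzero vectors $g_0,\dots,g_{m-1}$, with $h_k=\|g_k\|^2/2$ and $\alpha_k<1$. Let $\|x^*\|\le1/2$, $b_k\ge0$ and $a_k(x)=\langle g_k,x-x^*\rangle-b_k$. Suppose that*

(i) *for $k<m$ and $x\in\{c_k-g_k,c_k-2g_k\}$, we have $a_k(x)=\max_{j<m}a_j(x)>0$;*

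(ii) *the numbers $v_k=a_k(c_k)-\frac32\|g_k\|^2$ are nonincreasing.*

*Then $W_n(m)\ge v_{m-1}$.*

**Proof.** Let $\psi(x)=\max\{\epsilon\|x-x^*\|,a_0(x),\dots,a_{m-1}(x)\}$, where $\epsilon>0$ is so small that $\psi=a_k$ at the points in (i). The Moreau envelope
$$f(x)=\min_y\left\{\psi(y)+\tfrac12\|x-y\|^2\right\}$$
is convex and has a $1$-Lipschitz gradient. Its unique minimizer is $x^*$, and $f^*=0$.

If $g\in\partial\psi(y)$, then $\nabla f(y+g)=g$ and $f(y+g)=\psi(y)+\frac12\|g\|^2$. Applying this at the two points in (i) gives $\nabla f(c_k)=g_k$ and $f(c_k-g_k)=v_k$. By (ii) and induction, the IDCE method applied to $f$ has $\ell_k=v_k$ and produces exactly the given cuts. □

### 4.2. The first iterations

**Lemma 4.2.** *If $m\le n/8$, then $W_n(m)\ge1/(64m)$.*

**Proof.** Take $g_k=\gamma\mathbf e$, where $\mathbf e$ is a unit vector and $\gamma=1/(8m)$. Then $\mathbf e$ is an eigenvector of every $P_k$; denote its eigenvalue by $w_k^2$. By (1.1), $w_{k+1}=(1-\tau_k)w_k$ and $c_k=(w_k-1)\mathbf e$. Moreover,
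$$\tau_kw_k=\frac{w_k+n\gamma/2}{n+1}\le\frac3{16m}.$$
Hence $w_k\ge13/16$ and $\alpha_k=\gamma/(2w_k)<1$ for $k<m$.

With $x^*=-\mathbf e/2$ and $b_k=0$, the values $a_k(c_k)$ decrease and are at least $5\gamma/16>2\gamma^2$. Lemma 4.1 applies, and $v_{m-1}\ge\gamma/8$. □

### 4.3. The asymptotic rate

**Lemma 4.3.** *For all $n\ge2$ and $m\ge1$, $W_n(m)=\Omega(n^{-7}e^{-\theta m})$.*

**Proof.** Denote the coordinate vectors by $\mathbf e_0,\dots,\mathbf e_{n-1}$. Let $\nu>0$ be a small absolute constant. For $k=jn+i$ with $0\le i<n$, put
$$g_k=(-1)^j\gamma\,\omega_i\mathbf e_i,\qquad\omega_i=(\kappa e^\theta)^{-i/2}\in[\tfrac12,1],\qquad\gamma=\nu n^{-6}e^{-\theta m/2}.$$
Use $h_k=\|g_k\|^2/2$ for $k<m$. Only for the purpose of defining $x^*$, continue with $h_k=0$ for $k\ge m$.

The matrices $P_k$ are diagonal. If $w_k^2$ is the $i$th diagonal entry of $P_k$, then (1.1) gives
$$\omega_i^2w_k^2=e^{-\theta k}\prod_{l<k}(1-\alpha_l^2)\prod_{\substack{l<k\\ l\equiv k\ (\mathrm{mod}\ n)}}\frac{1-\alpha_l}{1+\alpha_l}.$$
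As long as $\omega_iw_k\ge\frac12e^{-\theta k/2}$, we have $\alpha_k\le\gamma e^{\theta k/2}$. Since $\sum_{k<m}\gamma e^{\theta k/2}\le2\nu n^{-4}$, induction shows that this condition always holds and that $\sum_k\alpha_k\le2\nu n^{-4}$. The length $\tau_kw_k$ of step $k$ therefore satisfies
$$\omega_i\tau_kw_k=\left(1+O(\nu n^{-3})\right)\frac{e^{-\theta k/2}}{n+1}.$$

Let $x^*=\lim c_k$, $q=e^{-\theta n/2}$ and $A=1/((n+1)(1+q))$. The steps in each coordinate alternate in sign, and $1-q=\Omega(1/n)$. Summing them, we obtain for $k\le l<k+n$ and $i=l\bmod n$
$$\omega_i(c_k-x^*)_i=(-1)^{\lfloor l/n\rfloor}\left(1+O(\nu n^{-2})\right)Ae^{-\theta l/2}.\tag{4.1}$$
For $k=0$ this gives $\|x^*\|^2\le(1+O(\nu))n\kappa^{n-1}A^2<1/4$, because $\kappa^{n-1}\le1.4$, $q\ge0.7$ and $n/(n+1)^2\le2/9$.

Take $b_k=0$. By (4.1), $a_k(c_k)=(1+O(\nu n^{-2}))\gamma Ae^{-\theta k/2}$. This value exceeds zero, $a_{k+1}(c_{k+1})$, and every $a_j(c_k)$ with $g_j\ne g_k$, in each case by
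$$\Omega\left(\gamma n^{-3}e^{-\theta k/2}\right).$$
For $k<m$ and small $\nu$, this gap is larger than $4\gamma^2$. Replacing $c_k$ by $c_k-g_k$ or $c_k-2g_k$ changes each $a_j$ by at most $2\gamma^2$. Thus (i) and (ii) hold, and $v_{m-1}=\Omega(\gamma n^{-1}e^{-\theta m/2})$. □

### 4.4. The intermediate range

A straight trajectory cannot last much longer than $n$ iterations, because each step covers at least the fraction $1/(n+1)$ of a half-width. The trajectory of Lemma 4.3 lasts long enough but loses powers of $n$. We therefore let the centers jump between almost orthogonal directions at distance about $1/n$ from a line, while drifting slowly along it. The directions are chosen to keep most semi-axes of $E_k$ nearly equal.

**Lemma 4.4.** *There are absolute constants $c,c_*>0$ and $n_0$, with $c_*\ln n_0\ge1$, such that for $n\ge n_0$:*

(a) *$W_n(m)\ge c/m$ if $n\le m\le n^2$;*

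(b) *$W_n(m)\ge c\,n^{-2}e^{-6m/n^2}$ if $m\le c_*n^2\ln n$.*

**Proof.** We choose a small $\nu>0$, then a large $B$, and then a large $n_0\ge1/\nu$. The hidden constants below do not depend on these choices. Put $c_*=1/(4B)$. Let $\mu=\nu/m$ in case (a) and $\mu=0$ in case (b). Define
$$\rho_k^2=\frac{\operatorname{tr}P_k}n,\qquad D_k=\frac{P_k}{\rho_k^2}-I,\qquad\phi_k=\frac{\operatorname{tr}D_k^2}n,\qquad r_k=\frac{10\sqrt2}{19}\,\frac{\rho_{k-1}}n,$$
where $\rho_{-1}=1$. Also let
$$\Phi_k=n^{-1/2}e^{Bk/n^2},\qquad\zeta_k=6\Phi_k/\nu.$$
For $k\le m$ we have $\Phi_k\le n^{-1/4}$, so we may assume that $\zeta_k\le\nu$.

Fix orthonormal vectors $\mathbf e,z_0$, and set $\xi_0=1/4$ and $x^*=-\xi_0\mathbf e-r_0z_0$. Then $\|x^*\|\le1/2$. We construct cuts with $h_k=\|g_k\|^2/2$ and $\langle\mathbf e,g_k\rangle=\mu$ such that
$$c_k-x^*=\xi_k\mathbf e+r_kz_k,\qquad\|z_k\|=1,\quad z_k\perp\mathbf e.$$

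Write $d_j=c_j-c_{j+1}$, $\hat d_j=d_j/\|d_j\|$ and $\chi_j=\sigma_j\|d_j\|^2/(\tau_j\rho_j)^2$. Suppose that the cuts $j<k$ have been constructed by the procedure below and satisfy
$$\alpha_j\le\frac1n,\quad\|g_j\|\ge\frac{r_j}{10},\quad\rho_j\|\tilde g_j\|\le2,\quad\frac1n\le\chi_j\le\frac5n,\quad\phi_{j+1}\le\Phi_{j+1}.\tag{4.2}$$
Then $1\le\delta_j\le\kappa$ and $\beta_j=O(1/n)$. By (1.1),
$$\rho_{j+1}^2=\delta_j\left(1-\frac{\chi_j}n\right)\rho_j^2,\qquad D_{j+1}=\frac{D_j-\chi_j(\hat d_j\hat d_j^T-I/n)}{1-\chi_j/n}.\tag{4.3}$$
In particular,
$$e^{-6/n^2}\le\rho_{j+1}^2/\rho_j^2\le1.\tag{4.4}$$

*Step 1: the next direction.* At least $\sqrt n$ eigenvalues of $D_k$ lie in $[-\zeta_k,\nu]$. Indeed, at most $n\Phi_k/\nu^2\le n/6$ eigenvalues exceed $\nu$, and their sum is at most $n\Phi_k/\nu$. If the claim failed, at least $n/2$ eigenvalues would be below $-\zeta_k$. Since $n\Phi_k\ge\sqrt n$, we would get
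$$0=\operatorname{tr}D_k\le-3n\Phi_k/\nu+\nu\sqrt n+n\Phi_k/\nu<0.$$

Within the span of the corresponding eigenvectors, consider the vectors orthogonal to $\mathbf e$, $P_k^{-1}\mathbf e$, $z_k$ and $D_kz_k$. They form a subspace of dimension $s\ge\sqrt n-4$. A uniformly random unit vector $z$ in it has $|\langle z,z_j\rangle|>\nu$ with probability at most $2e^{-s\nu^2/2}$ [1, Lemma 2.2]. Since $k\le n^3$, the subspace contains a unit vector $z_{k+1}$ with
$$|\langle z_{k+1},z_j\rangle|\le\nu\qquad(j\le k).\tag{4.5}$$

We then have
$$\rho_k^2P_k^{-1}z=z+O(\nu)\quad(z=z_k,z_{k+1}),\qquad r_k\mathbf e^TP_k^{-1}z_k=O\left(\frac\mu{n\rho_k^2}\right).\tag{4.6}$$
For $z_{k+1}$ this follows from the range of the eigenvalues. The statements about $z_k$ are trivial when $k=0$. For $k\ge1$, apply (2.1) to step $k-1$, and use (4.2) and the choice of $z_k$ at that step.

*Step 2: the next cut.* For $\lambda\in[1/20,1/5]$, let
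$$d=\Delta\mathbf e+r_kz_k-r_{k+1}z_{k+1},\qquad g=\lambda\rho_k^2P_k^{-1}d,$$
where $\Delta=\Delta(\lambda)$ is determined by $\langle\mathbf e,g\rangle=\mu$. By (4.6),
$$\Delta\,\mathbf e^TP_k^{-1}\mathbf e=(1+O(1/n))\frac\mu{\lambda\rho_k^2}.$$
In case (b) this gives $\Delta=0$. In case (a) we have $\rho_k=\Theta(1)$ and $\|P_k\|\le\kappa^k\le4$. Moreover, (2.1) and (4.2) give
$$\|P_k^{-1}\mathbf e\|\le1+\sum_{j<k}\beta_j\mu\frac{\|\tilde g_j\|^2}{\|g_j\|}=1+O(k\mu)=O(1).$$
Thus in both cases $0\le\Delta=O(\mu)$ and $\mu=O(\nu r_k)$, and (4.6) yields
$$d=r_k(z_k-z_{k+1})+O(\nu r_k),\qquad g=\lambda d+O(\nu r_k).\tag{4.7}$$

Put $\tau=(d^TP_k^{-1}d)^{1/2}$. Then $(g^TP_kg)^{1/2}=\lambda\rho_k^2\tau$, so the cut with normal $g$ has depth $\alpha=\|g\|^2/(2\lambda\rho_k^2\tau)$. By (4.7),
$$n\tau=\frac{20}{19}+O(\nu),\qquad(n+1)\tau-n\alpha=\frac{20}{19}\left(1-\frac\lambda2\right)+O(\nu).$$
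By continuity, $(n+1)\tau-n\alpha=1$ for some $\lambda=1/10+O(\nu)$. Fix this $\lambda$ and set $g_k=g$.

Then $\tau_k=\tau$, and (1.1) gives exactly $c_{k+1}=c_k-d$. This has the required form, with $\xi_{k+1}=\xi_k-\Delta$. The first four conditions in (4.2) hold for $j=k$, since $2/(n+1)\le\sigma_k\le4/n$ and
$$n\alpha_k=\tfrac1{19}+O(\nu),\quad\frac{\|g_k\|}{r_k}=\tfrac{\sqrt2}{10}+O(\nu),\quad\rho_k\|\tilde g_k\|=1+O(\nu),\quad\frac{\chi_k}{\sigma_k}=1+O(\nu).$$

*Step 3: the shape of the next ellipsoid.* By construction, $z_{k+1}^TD_kz_{k+1}\ge-\zeta_k$ and $z_{k+1}^TD_kz_k=0$. The choice of $z_k$ and (4.3) give $z_k^TD_kz_k\ge-O(\zeta_k)$. The term $\Delta\mathbf e$ is present only in case (a), where $\|D_k\|=O(1)$ and $\Delta/\|d_k\|=O(n\mu)$. Hence
$$\hat d_k^TD_k\hat d_k\ge-O(\zeta_k+n\mu).$$
From (4.3) and $\operatorname{tr}D_k=0$ we obtain
$$\phi_{k+1}\le\frac{\phi_k-2\chi_k\hat d_k^TD_k\hat d_k/n+\chi_k^2/n}{(1-\chi_k/n)^2}\le\phi_k+O\left(\frac{\Phi_k}{\nu n^2}+\frac\mu n\right).$$
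The same estimate holds at all earlier steps. Since $\phi_0=0$ and $\sum_{j\le k}\Phi_j\le n^2\Phi_{k+1}/B$,
$$\phi_{k+1}=O\left(\frac{\Phi_{k+1}}{\nu B}+\frac1n\right).$$
For large $B$ and $n_0$ this is at most $\Phi_{k+1}$, which completes the induction.

*Step 4: the function.* The numbers $\xi_k$ and $r_k$ are nonincreasing, and $\xi_k\ge1/4-O(m\mu)\ge1/8$. Write
$$g_k^\perp=g_k-\mu\mathbf e=\frac{r_k}{10}(z_k-z_{k+1})+O(\nu r_k),$$
and define
$$b_k=r_k\langle g_k^\perp,z_k\rangle-\frac32\|g_k^\perp\|^2-\frac{r_k^2}{25}=(0.03+O(\nu))r_k^2>0.$$
Then
$$v_k=\mu\xi_k-\frac32\mu^2+\frac{r_k^2}{25},$$
so condition (ii) of Lemma 4.1 holds.

To check (i), let $x=c_k-tg_k$ with $t\in\{1,2\}$. The component of $x-x^*$ orthogonal to $\mathbf e$ is
$$y=r_k\left(\left(1-\frac t{10}\right)z_k+\frac t{10}z_{k+1}\right)+O(\nu r_k),$$
and
$$a_j(x)=\mu(\xi_k-t\mu)+\left[\langle g_j^\perp,y\rangle-b_j\right].$$
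The first term is nonnegative and independent of $j$. By (4.5), the bracket is

- at least $(0.03-O(\nu))r_k^2$ for $j=k$;
- at most $(-0.01+O(\nu))r_k^2$ for $j=k+1$;
- at most $O(\nu)r_jr_k-r_j^2/50\le O(\nu^2)r_k^2$ for all other $j$.

Thus (i) holds, and $W_n(m)\ge\mu/10+r_{m-1}^2/25$. The first term proves (a). The second term and (4.4) prove (b). □

### 4.5. Proof of Theorem 1.1

The upper bounds in (1.3) follow from Theorem 3.2, and (1.4) is Lemma 4.3. For the lower bound in (1.3), it suffices to show that, with $C=6+5/c_*$,
$$W_n(m)=\Omega(1/m)\quad(m\le n^2),\qquad W_n(m)=\Omega\left(n^{-2}e^{-Cm/n^2}\right)\quad(m\ge n^2).$$
For $n<n_0$, both estimates follow from Lemma 4.3.

Let $n\ge n_0$. The first estimate follows from Lemmas 4.2 and 4.4(a), using $W_n(m)\ge W_n(n)$ when $n/8<m<n$. The second follows from Lemma 4.4(b) when $m\le c_*n^2\ln n$. For larger $m$ it follows from Lemma 4.3, since then $n^{-5}\ge e^{-5m/(c_*n^2)}$.

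Finally, let $Q=LR^2/\varepsilon\ge1$. By (1.3) and (3.1),
$$\frac{n^2}C\ln\left(1+\frac{cQ}{n^2}\right)\le N\le\left\lceil2n^2\ln\left(1+\frac{8Q}{n^2}\right)\right\rceil.$$
By concavity of the logarithm, both sides are of order $n^2\ln(1+Q/n^2)$. For fixed $n$, (1.3) and (1.4) give $-\ln W_n(m)=\theta_nm+o(m)$, and hence $N\sim\theta_n^{-1}\ln Q$. □
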